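# How Many Confounders Can Privacy-Preserving Inverse Probability Weighting Adjust For?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-preserving inverse probability weighting (PP-IPW) learns private weights from $m$ records and applies them to $n$ others. We determine how many covariates $d$ it can handle at privacy level $\epsilon$, for a logistic propensity score, Gaussian covariates and arbitrary bounded outcomes. If both arms are weighted by one propensity score, consistency is possible exactly when $d=o(m\epsilon)$. For general nonnegative weights there is a sharp threshold at $d=\beta m\epsilon\sqrt{2\log(n\epsilon)}$, where $\beta$ is an explicit overlap constant. For signed weights, consistency is possible exactly when $d\le m^{1+o(1)}\epsilon$. Beyond the last two thresholds we find the exact limiting error, which for signed weights is a staircase. The lower bounds hold for every private way of learning the weights from covariates and treatments.

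## 1 INTRODUCTION

An observational study becomes more credible as it adjusts for more potential confounders. Each added covariate also makes the participants harder to protect. Suppose that a hospital compares two therapies using thousands of entries from each patient's history. It must model how those entries influenced the choice of therapy, and the noise needed to privatise the model grows with their number.

Lee, Gresele, Park and Muandet [1] proposed PP-IPW for such studies. They fit a logistic propensity score on one part of the data and perturb its coefficients with Gaussian noise. On the other part they compute a noisy weighted estimate of the average treatment effect (ATE). They note that the perturbation multiplies the odds by log-normal variables, and they compute the resulting bias. It can be enormous: one of their experiments reports an average estimate near $-2.4\times10^5$, where the non-private value is $4.80$.

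We ask whether this log-normal explosion is a defect of one algorithm or an unavoidable price of private weights. The answer depends on which weights are allowed.

**Related Work.** Ohnishi and Awan [2] and Stewardson et al. [3] refine the use of private propensity models. Guha and Reiter [4] and Lebeda et al. [5] avoid releasing such a model, the latter citing its dimension-dependent cost. We know of no earlier work that determines this cost for the ATE.

Without privacy, Su et al. [6] study IPW with a growing number of covariates, fewer than the sample size. Celentano and Wainwright [7] and Chen et al. [8] estimate causal quantities when the propensity score cannot be learned. Their main results, like ours, use Gaussian covariates with known covariance. They assume a linear or generalised linear outcome model and a dimension proportional to the sample size. We assume no outcome model and, at fixed $\epsilon$, obtain private consistent estimators with $d/(m+n)\to\infty$.

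Several ingredients are borrowed. The log-normal correction comes from the measurement error literature [9, 10], which also contains an analogue of the failure of a single score [11]. Its exponential sample cost resembles that of importance sampling [12]. Our information bound combines the score attack [13] with a log-Sobolev inequality, as in [14]. We also use the duality between approximation and moment matching [15], the level-$k$ inequality [16], and Sudakov's observation that typical projections are nearly Gaussian [17].

**Contributions.** We locate the consistency threshold for three nested classes of weights (Theorems 6–8). For nonnegative weights, corrected log-normal weights are optimal among all private mechanisms, including the constant in the threshold. They remove all confounding even when the released coefficient vector is asymptotically orthogonal to the true one. Their exponential cost is therefore intrinsic to this class. Negative weights reduce it to a polynomial cost at any fixed accuracy.

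Section 2 gives the setting and Section 3 the results. Section 4 works through an example and Section 5 concludes. Proofs are in the appendices.

## 2 BACKGROUND

Table 1 collects the notation. Throughout, $G\sim\mathcal N(0,1)$, $\gamma=\mathcal N(0,I_d)$, and $\lambda$ is the uniform distribution on the unit sphere of $\mathbb R^d$, with $d\ge3$.

**Table 1: Key Quantities**

| Symbol | Description |
|---|---|
| $m,\ n$ | Sizes of the training and estimation sets |
| $\epsilon$ | Privacy level |
| $r$ | Strength of confounding, $\lVert w\rVert$ |
| $\beta$ | Overlap constant, $2\mathbb E\pi'(rG)$ |
| $W_1,\ W_0,\ B$ | Weight functions and their bound |
| $L$ | $\log(n\epsilon)$ |
| $N$ | $\min\{\sqrt n,\ n\epsilon\}$ |

### 2.1 Propensity Scores

Let $\pi(v)=1/(1+e^{-v})$ and fix a known $r>0$. Records $(X,T,Y)$ are i.i.d., with $Y=Y_T$. The model $\mathcal P$ contains all laws satisfying:

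**(i) Design:** $X\sim\gamma$.

**(ii) Assignment:** $\mathbb P(T=1\mid X,Y_0,Y_1)=\pi(w^\top X)$ for an unknown $w$ with $\|w\|=r$.

**(iii) Outcomes:** $|Y_0|,|Y_1|\le1$.

The target is $\tau=\mathbb E[Y_1-Y_0]$. Overlap enters through
$$\beta:=\mathbb E|T-\pi(w^\top X)|=2\mathbb E\pi'(rG)\in(0,\tfrac12).$$

### 2.2 Differential Privacy

Two datasets are neighbours if one is obtained by deleting a record from the other. The numbers $m$ and $n$ are public parameters of the algorithms. To obtain sharp constants we use concentrated differential privacy [18].

**Definition 1.** An algorithm is *$\epsilon$-private*, or $\epsilon^2/2$-zCDP, if for every $\alpha>1$ its output laws on neighbouring datasets have Rényi divergence of order $\alpha$ at most $\alpha\epsilon^2/2$.

Adding $\mathcal N(0,\Delta^2\epsilon^{-2}I)$ to a statistic of $L_2$-sensitivity $\Delta$ is $\epsilon$-private [18]. The $(\epsilon',\delta)$ calibration of [1] thus corresponds to $\epsilon=\epsilon'/\sqrt{2\log(1.25/\delta)}$. Our lower bounds use only that the Kullback–Leibler divergence is at most $\epsilon^2/2$, which pure $\epsilon$-DP also implies.

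All limits are as $m\to\infty$, with $n,d,\epsilon$ depending on $m$. We assume that, for some fixed $c_0>0$,
$$n\le m,\qquad \epsilon\le1,\qquad n\epsilon\ge m^{c_0}.$$
Hence $L$ and $\log N$ are both of order $\log m$.

## 3 THE LIMITS OF PRIVACY-PRESERVING IPW

We keep the two stages of [1] and leave the choice of weights free.

**Definition 2.** A *PP-IPW procedure* has two stages.

**A.** An $\epsilon$-private algorithm sees the covariates and treatments of $m$ records. It outputs $M=(W_1,W_0,B)$, where $B>0$ and $W_1,W_0:\mathbb R^d\to[-B,B]$.

**B.** On $n$ further records, it outputs
$$\hat\tau=\frac1n\sum_{i=1}^n\big[t_iW_1(x_i)-(1-t_i)W_0(x_i)\big]y_i+\frac{B}{n\epsilon}G .$$

The two stages use disjoint records, so $(M,\hat\tau)$ is $\epsilon$-private with respect to both sets.

**Definition 3.** A sequence of procedures has *accuracy* $\alpha>0$ if $\sup_{\mathcal P}\mathbb P(|\hat\tau-\tau|>\alpha)\to0$. The *limiting error* of a class is the infimum of the accuracies attainable in it. We write

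- $\mathrm{Err}_{\rm one}$ for weights $W_1=1/p$ and $W_0=1/(1-p)$, with any $p:\mathbb R^d\to(0,1)$;
- $\mathrm{Err}_+$ for nonnegative weights;
- $\mathrm{Err}_\pm$ for unrestricted weights.

By a diagonal argument, the limiting error is zero exactly when the class contains a uniformly consistent sequence. The method of [1], with its score clipped to an interval, lies in the first class.

Our answers are expressed through
$$\ell(q):=2\,\mathbb E\big|1-\pi(rG)\,q(rG)\big|.$$
This is the worst-case bias of an oracle that weights treated units by $q(w^\top x)$ and controls by $q(-w^\top x)$. It vanishes for $q(v)=1+e^{-v}$.

### 3.1 Privacy-Preserving Coefficients

All our estimators use the same release. For a parameter $d_+\ge d$, put $R=\sqrt{d_+}+\log m$ and
$$\hat w=\frac1{\beta m}\Big[\sum_{j=1}^m(2t_j-1)x_j\mathbf 1\{\|x_j\|\le R\}+\frac R\epsilon z_0\Big],\qquad \sigma^2=\frac1{\beta^2}\Big(\frac1m+\frac{R^2}{m^2\epsilon^2}\Big),\tag{1}$$
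where $z_0\sim\gamma$. The sum has sensitivity $R$, so $\hat w$ is $\epsilon$-private.

**Lemma 4.** *Uniformly in $w$:*

*(a) If $d_+=d=o(m\epsilon)$, then $\|\hat w-w\|\to0$ in probability.*

*(b) If $d_+=\max\{d,\ m\epsilon(\log m)^{1/4}\}$, then $\sigma^2\sim d_+/(\beta m\epsilon)^2$, and the law of $\hat w$ is within $o(1)$ of $\mathcal N(w,\sigma^2I_d)$ in total variation.*

The next lemma limits every other release. See Appendix A for both proofs.

**Lemma 5.** *Let $w=ru$ with $u\sim\lambda$. The output of any Stage A has mutual information*
$$I(u;M)\le(1+o(1))\frac{(r\beta m\epsilon)^2}{2(d-1)}+o(1).$$

### 3.2 One Propensity Score

**Theorem 6.** *$\mathrm{Err}_{\rm one}=0$ if and only if $d=o(m\epsilon)$.*

See Appendix C for proof. For one particular outcome model, the bias of the score $p$ equals
$$\int\frac{(\pi(w^\top x)-p(x))^2}{p(x)(1-p(x))}\,d\gamma(x).\tag{2}$$
Errors cannot cancel in (2). A single score therefore removes confounding only if it is itself accurate.

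### 3.3 Nonnegative Weights

For $\theta\in[0,\infty]$, let $\mathcal E_+(\theta)$ be the infimum of $\ell(q)$ over finite sums
$$q(v)=\sum_ic_ie^{a_iv},\qquad c_i\ge0,\quad|a_i|\le\theta .$$

**Theorem 7.** *If $\beta m\epsilon\sqrt{2\log(n\epsilon)}\,/\,d\to\theta\in[0,\infty]$, then*
$$\mathrm{Err}_+=\mathcal E_+(\theta).$$
*This is zero if and only if $\theta\ge1$. For $\theta>1$, Algorithm 1 is uniformly consistent.*

> **Algorithm 1: Corrected PP-IPW**
>
> **A. Obtain private weights**
> 1. Compute $\hat w$ and $\sigma$ from (1), with $d_+$ as in Lemma 4(b). Set $B=n\epsilon/L$.
> 2. Set $W_1(x)=\min\{B,\ 1+\exp(-\hat w^\top x-\sigma^2\|x\|^2/2)\}$.
> 3. Set $W_0(x)=\min\{B,\ 1+\exp(\hat w^\top x-\sigma^2\|x\|^2/2)\}$.
>
> **B. Obtain private ATE**
>
> 4. Output $\hat\tau$ from Definition 2.

See Appendix D for proof. The correction shrinks the weights in both arms, so they no longer come from one score. This is how the algorithm escapes Theorem 6. Most of the expectation of a corrected weight comes from values near $\exp(\sigma^2d/2)$, while Stage B tolerates values up to about $n\epsilon$. Equating the two gives the threshold. The main content of the theorem is that no other nonnegative private weights do better.

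**Remark.** For $\theta>1$, Algorithm 1 does not need to know $r$. Neither $\beta\hat w$ nor $\beta\sigma$ depends on $r$. Moreover $\sigma^2d=O(L)$ and $\sigma$ is polynomially small, so Lemma 4(b) gives
$$\|\beta\hat w\|^2-d(\beta\sigma)^2=(r\beta)^2+O_{\mathbb P}(m^{-c})$$
for some $c>0$. The map $r\mapsto r\beta=\mathbb E[G\tanh(rG/2)]$ has positive derivative, so this estimates $\beta$ to within $O_{\mathbb P}(m^{-c})$. The exponents in steps 2 and 3 are uniformly $O_{\mathbb P}(L)$ on the $n$ records. Substituting the estimate thus multiplies all their weights by $1+o_{\mathbb P}(1)$. The average weight is $O_{\mathbb P}(1)$, so $\hat\tau$ changes by $o_{\mathbb P}(1)$.

### 3.4 Signed Weights

Let $\mathcal E_k$ be the minimum of $\ell(q)$ over polynomials of degree at most $k$. It is positive because $1+e^{-v}$ is not a polynomial. Taylor expansion shows that $\mathcal E_k\to0$.

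**Theorem 8.** *If $d=m\epsilon N^{b+o(1)}$, where $b>0$ and $1/b$ is not an integer, then*
$$\mathrm{Err}_\pm=\mathcal E_{\lfloor1/b\rfloor}.$$
*For an arbitrary sequence $d$, $\mathrm{Err}_\pm=0$ if and only if $d\le m^{1+o(1)}\epsilon$.*

See Appendix E for proof. The optimal weights are clipped harmonic polynomials in $\hat w$. Each additional degree multiplies their size by about $d/(m\epsilon)$, and Stage B tolerates size $N$.

## 4 AN EXAMPLE

Take $n=m$ and a fixed $\epsilon$, and put $d_*=\beta m\epsilon\sqrt{2\log m}$. Table 2 lists the consequences of the theorems. These are asymptotic values; we report no simulations.

**Table 2: Limiting Error**

| Covariates | One score | Nonnegative | Signed |
|---|---|---|---|
| $d=o(m)$ | $0$ | $0$ | $0$ |
| $d\sim d_*/\theta$, $\ 1\le\theta<\infty$ | $>0$ | $0$ | $0$ |
| $d\sim d_*/\theta$, $\ 0<\theta<1$ | $>0$ | $\mathcal E_+(\theta)>0$ | $0$ |
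| $d\sim m\log m$ | $\ge\mathcal E_0$ | $\mathcal E_0$ | $0$ |
| $d\sim m^{1.2}$ | $\ge\mathcal E_0$ | $\mathcal E_0$ | $\mathcal E_2$ |
| $d\sim m^{1.4}$ | $\ge\mathcal E_0$ | $\mathcal E_0$ | $\mathcal E_1$ |
| $d\sim m^{1.6}$ | $\ge\mathcal E_0$ | $\mathcal E_0$ | $\mathcal E_0$ |

Here $\mathcal E_0=\mathcal E_+(0)$ is the error of the best constant weight. At $d\sim m\log m$, nonnegative private weights are thus no better than ignoring the covariates, while signed weights remove all confounding.

## 5 CONCLUSION

We determined how many confounders two-stage private weighting can adjust for. It can succeed well after the propensity score becomes privately unlearnable, provided the two arms are not tied to one score. The log-normal explosion then sets the exact limit for nonnegative weights, and negative weights go beyond it.

Our upper bounds rely on the known Gaussian design. Our lower bounds concern Definition 2. They do not cover estimators that use outcomes in Stage A or that, like [4, 5], never release their weights. Other designs and finite-sample rates remain open.

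## References

[1] S. K. Lee, L. Gresele, M. Park, K. Muandet. Privacy-preserving causal inference via inverse probability weighting. arXiv:1905.12592.

[2] Y. Ohnishi, J. Awan. Differentially private covariate balancing causal inference. arXiv:2410.14789.

[3] D. Stewardson, G. W. White, A. Groce. Differentially private average treatment effect estimation by propensity score blocking. arXiv:2609.09536.

[4] S. Guha, J. Reiter. Differentially private estimation of weighted average treatment effects for binary outcomes. arXiv:2408.14766.

[5] C. J. Lebeda, M. Even, A. Bellet, J. Josse. Model agnostic differentially private causal inference. arXiv:2505.19589.

[6] F. Su, W. Mou, P. Ding, M. Wainwright. When is the estimated propensity score better? arXiv:2303.17102.

[7] M. Celentano, M. Wainwright. Challenges of the inconsistency regime. arXiv:2309.01362.

[8] X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

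[9] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[10] D. McCaffrey, J. R. Lockwood, C. Setodji. Inverse probability weighting with error-prone covariates. *Biometrika*, 2013.

[11] J. R. Lockwood, D. McCaffrey. Matching and weighting with functions of error-prone covariates for causal inference. *JASA*, 2016.

[12] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[13] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.

[14] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

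[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[17] V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

[18] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[19] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 1982.

[20] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

## A Proofs of Lemmas 4 and 5

Write $\pi_u(x)=\pi(ru^\top x)$. Integrals in $x$ are against $\gamma$. We use two published facts about the sphere.

**(S1)** [19] For positive smooth $f$,
$$\mathrm{Ent}_\lambda(f)\le\frac1{2(d-1)}\int\frac{\|\nabla f\|^2}{f}\,d\lambda.$$
Consequently, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d-1)t^2/2}$.

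**(S2)** [20] A spherical harmonic $Y$ of degree $l$ satisfies $\|Y\|_p\le(p-1)^{l/2}\|Y\|_2$ for $p\ge2$.

*Proof of Lemma 4.* Some record is truncated with probability at most $me^{-(\log m)^2/2}\to0$, so we may drop the indicator in (1). Stein's identity gives $\mathbb E[(2T-1)X]=\beta w$. Hence $\mathbb E\|\hat w-w\|^2\le\sigma^2d$, which tends to zero in case (a).

In case (b), $R^2\sim d_+$ and $R^2/(m\epsilon^2)\to\infty$, which gives the claim about $\sigma^2$. The component of $\hat w$ orthogonal to $w$ is exactly $\mathcal N(0,\sigma^2I)$ and is independent of the parallel component. The latter is $r+O_{\mathbb P}(m^{-1/2})$ plus independent Gaussian noise of variance $(1-o(1))\sigma^2$. Since $\sigma^2m\to\infty$, its law is within $o(1)$ of $\mathcal N(r,\sigma^2)$. ∎

*Proof of Lemma 5.* Fix $u$, and let $x_j^\perp$ be the projection of $x_j$ onto $u^\perp$. Put
$$e_j=t_j-\pi_u(x_j),\qquad S=\sum_je_jx_j^\perp,\qquad\hat S(M)=\mathbb E_u[S\mid M].$$
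The $x_j^\perp$ are standard Gaussian on $u^\perp$ and independent of $(e_1,\dots,e_m)$. We first bound
$$\Phi:=\mathbb E\|\hat S\|^2=\sum_j\mathbb E[e_j\hat S^\top x_j^\perp].$$

Let $M'$ be the output when record $j$ is deleted, and condition on $e_j$. By privacy and convexity, the divergence of the law of $(x_j^\perp,M)$ from that of $(x_j^\perp,M')$ is at most $\epsilon^2/2$. For $\kappa>0$, let
$$h(x,M)=\kappa\,\mathrm{sgn}(e_j)\,\hat S(M)^\top x-\tfrac12\kappa^2\|\hat S(M)\|^2 .$$
As $M'$ is independent of $x_j^\perp$, we have $\mathbb E[e^{h(x_j^\perp,M')}\mid e_j]=1$. The Donsker–Varadhan inequality gives $\mathbb E[h(x_j^\perp,M)\mid e_j]\le\epsilon^2/2$. Multiplying by $|e_j|$, taking expectations and summing,
$$\kappa\Phi\le\tfrac12m\beta\epsilon^2+\tfrac12\kappa^2\,\mathbb E\Big[\|\hat S\|^2\sum_j|e_j|\Big].$$

Let $\bar m=m\beta+m^{3/4}$. Hoeffding's inequality gives $\mathbb P(\sum_j|e_j|>\bar m)\le e^{-2\sqrt m}$. Also $\mathbb E\|\hat S\|^4\le\mathbb E\|S\|^4\le m^2d^2$. By Cauchy–Schwarz, the last expectation in the display is at most $\bar m\Phi+m^2de^{-\sqrt m}$. Taking $\kappa=1/\bar m$ yields
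$$\Phi\le(1+o(1))(\beta m\epsilon)^2+o(d),$$
uniformly in $u$.

Let $p(M\mid u)$ be the density of $M$ relative to its law under $w=0$. It is the conditional expectation, given $M$, of the likelihood ratio of the data. That ratio is positive, with gradient bounded by $2^mr\sum_j\|x_j\|$. We may therefore differentiate under the expectation, and the spherical gradient of $\log p(M\mid u)$ is $r\hat S(M)$. Applying (S1) to $p(M\mid\cdot)$ and integrating over $M$ gives $I(u;M)\le r^2\sup_u\Phi/(2(d-1))$. ∎

## B Reductions

The first lemma is used for all upper bounds.

**Lemma 9.** *Let $W_1$ be a function $K(\hat w,\cdot)$ clipped to $[-B,B]$, with deterministic $B=o(n\epsilon)$, and let $W_0(x)=W_1(-x)$. Suppose that, uniformly in $w$ and in deterministic $F$ with $|F|\le1$:*

*(a) $\mathbb E\int|K|\mathbf 1\{|K|>B\}\to0$;*

*(b) $\mathbb E\int W_1^2=o(n)$;*

*(c) $\int(K(\hat w,x)-q(w^\top x))F(x)\to0$ in probability.*

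*Then the procedure has every accuracy $\alpha>\ell(q)$.*

*Proof.* Let $f(x)=\mathbb E[Y_1\mid X=x]-\mathbb E[Y_0\mid X=-x]$. Then $|f|\le2$ and $\tau=\int f$. Since $1-\pi(v)=\pi(-v)$,
$$\mathbb E[\hat\tau\mid\hat w]=\int W_1(x)\pi(w^\top x)f(x).$$
By (a) and (c), this equals $\int q(w^\top x)\pi(w^\top x)f(x)+o_{\mathbb P}(1)$. That integral is within $\ell(q)$ of $\tau$. By (b) and $B=o(n\epsilon)$, the conditional variance is $o_{\mathbb P}(1)$. ∎

For the lower bounds, we show that one fixed weight function must serve a large set of directions.

**Lemma 10.** *Suppose a sequence of procedures has accuracy $\alpha$. Let $f_u(x)\in[-1,1]$ be jointly measurable; it may depend on $m$. Then there are outputs $(W_1,W_0,B)$ of Stage A, with $B=o(n\epsilon)$, and sets $A$ with*
$$\lambda(A)\ge e^{-J},\qquad J=(1+o(1))\frac{(r\beta m\epsilon)^2}{2(d-1)}+O(1),$$
*such that $W(x):=\frac12(W_1(x)+W_0(-x))$ satisfies, uniformly over $u\in A$,*
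$$2\Big|\int(1-W\pi_u)f_u\Big|\le\alpha+o(1),\qquad\int W^2\pi_u=o(n).\tag{3}$$

*Proof.* Draw $u\sim\lambda$ and set $w=ru$. Take $Y_1,Y_0\in\{\pm1\}$ with conditional means $f_u(x)$ and $-f_u(-x)$. Given $(u,M)$, the bias of $\hat\tau$ is $2\int(W\pi_u-1)f_u$.

By Markov's inequality, there are $\delta_m\to0$ such that the set
$$E=\{(u,M):\mathbb P(|\hat\tau-\tau|>\alpha\mid u,M)\le\delta_m\}$$
has probability at least $1-\delta_m$. Let $Q$ be the product of the marginal laws of $u$ and $M$. Data processing gives
$$I(u;M)\ge(1-\delta_m)\log(1/Q(E))-\log2 .$$
So $Q(E)\ge e^{-J}$ by Lemma 5. By Fubini's theorem, some value of $M$ has a section $A$ of $E$ with $\lambda(A)\ge e^{-J}$.

Fix this $M$ and any sequence $u\in A$. Then $\hat\tau$ lies in an interval of length $2\alpha$ with probability tending to one. Its independent Gaussian term forces $B/(n\epsilon)\to0$. Its other summands are therefore bounded by $B/n\to0$.

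If the variance of $\hat\tau$ stayed away from zero along a subsequence, Lindeberg's theorem would make the standardised $\hat\tau$ asymptotically normal. This contradicts its concentration on an interval of fixed length. So the variance vanishes, and the bias is at most $\alpha+o(1)$ in absolute value.

Finally, the variable $[TW_1(X)-(1-T)W_0(X)]Y$ has bounded mean and variance $o(n)$. Its second moment is at least $2\int W^2\pi_u$. ∎

Below, $\nu$ denotes $\lambda$ conditioned on $A$, so $d\nu/d\lambda\le e^J$. To choose $f_u$ we use the Hahn–Banach formula for the distance to a convex cone in $L^1$. For either of our cones $\mathcal Q$ of functions $q$, it provides a function $g_0$ with
$$|g_0|\le1,\qquad 2\mathbb Eg_0(G)=\inf_{\mathcal Q}\ell,\qquad\mathbb E[g_0(G)\pi(rG)q(rG)]\le0\quad\text{for all }q\in\mathcal Q.\tag{4}$$

## C Proof of Theorem 6

**Upper Bound.** Let $d=o(m\epsilon)$ and $B=(n\epsilon)^{1/3}$. Let $p(x)$ be $\pi(\hat w^\top x)$ clipped to $[1/B,1-1/B]$. By Lemma 4(a) and dominated convergence, $\int|1/p(x)-1-e^{-w^\top x}|\to0$ in probability. Lemma 9 applies with $K=1/p$ and $q(v)=1+e^{-v}$.

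**Lower Bound.** Suppose $d\ge cm\epsilon$ along a subsequence, and apply Lemma 10 with $f_u=\pi_u$. Then $J\le Cd$. The bias is (2):
$$\int\Big[\frac{\pi_u^2}p+\frac{(1-\pi_u)^2}{1-p}\Big]-1=\int\frac{(\pi_u-p)^2}{p(1-p)}\ge4\|\pi_u-p\|_2^2 .$$
Thus $\|\pi_u-\pi_{u'}\|_2^2\le\alpha+o(1)$ for $u,u'\in A$. Since $\int x\,\pi_u(x)=r\beta u/2$, Bessel's inequality gives $\|\pi_u-\pi_{u'}\|_2\ge r\beta\|u-u'\|/2$.

A cap of radius $\rho\le1$ has measure at most $\rho^{d-1}$. So the diameter of $A$ is at least a positive constant depending only on $C$. This bounds $\alpha$ away from zero. ∎

## D Proof of Theorem 7

If $\theta\ge1$, then $q(v)=1+e^{-v}$ is admissible and $\mathcal E_+(\theta)=0$. If $\theta<1$, every admissible $q$ with $\ell(q)\le2$ has $\mathbb E[\pi(rG)q(rG)]\le2$, and hence $\sum_ic_i\le C$. Then $\pi(v)q(v)\le Ce^{(1-\theta)v}\le\frac12$ for all $v$ below a fixed negative number. So $\mathcal E_+(\theta)>0$.

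**Upper Bound.** For $\theta=0$, use constant weights. Let $\theta>0$. By dominated convergence it suffices to treat $q(v)=\sum_ic_ie^{a_iv}$ with all $|a_i|<\theta$. By Lemma 4(b), we may assume $\hat w=w+\sigma z$ with $z\sim\gamma$. With $s=\sigma^2d$, the same lemma gives
$$\limsup\frac s{2L}\le\theta^{-2},\qquad\sigma^2=O\Big(\frac{\sqrt L}{m\epsilon}\Big),\qquad\sigma^4d\to0 .$$
Put
$$K_a(x)=\exp(a\hat w^\top x-a^2\sigma^2\|x\|^2/2),\qquad K=\sum_ic_iK_{a_i},\qquad B=e^L/L.$$
We check the conditions of Lemma 9.

For (c), note that $\mathbb E_zK_a(x)=e^{aw^\top x}$. With $h=a^2\sigma^2$, Cauchy–Schwarz gives
$$\mathrm{Var}\int K_aF=\iint F(x)F(x')e^{aw^\top(x+x')}\big(e^{hx^\top x'}-1\big)\le e^{2a^2r^2}\Big[(1-4h^2)^{-d/2}-2(1-h^2)^{-d/2}+1\Big]^{1/2}.$$
This tends to zero because $h^2d\to0$.

For (a), tilt the law of $(x,z)$ by $K_a$, whose total mass is $e^{a^2r^2/2}$. Under the tilted law, $x\sim\mathcal N(aw,I)$ and $z\mid x\sim\mathcal N(a\sigma x,I)$. Therefore
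$$\log K_a=aw^\top x+\tfrac12a^2\sigma^2\|x\|^2+a\sigma\|x\|G\le(a/\theta)^2L+o_{\mathbb P}(L).$$
Hence $\mathbb E\int K_a\mathbf 1\{K_a>cB\}\to0$ for every fixed $c>0$ and $|a|<\theta$. Condition (a) follows by bounding a finite sum by a multiple of its largest term.

For (b), $\mathbb E\int W_1^2\le B\,\mathbb E\int K=O(B)=o(n)$.

For $\theta>1$ and $q(v)=1+e^{-v}$, this construction is Algorithm 1.

**Lower Bound.** Let $\theta<1$, so that $d\ge m^{c_0}$ eventually. Suppose that nonnegative weights attain accuracy $\alpha$.

*Step 1: the outcome model.* Fix a small $\eta>0$ and take $g_0$ from (4). A Gaussian change of measure turns the last condition in (4) into
$$\mathbb E[g_0(G+y)\pi(r(G+y))]\le0\qquad\text{for }|y|\le r\theta.$$
Replacing $g_0$ by $(1-\eta)g_0-\eta$ makes this inequality strict, so it persists on a slightly larger interval. Now convolve with a sufficiently narrow Gaussian kernel. We obtain a Lipschitz $g$ with $|g|\le1$ and $2\mathbb Eg(G)\ge\mathcal E_+(\theta)-6\eta$, such that $F(v):=\pi(rv)g(v)$ satisfies
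$$\mathbb EF(G+y)\le-c\qquad\text{for }|y|\le y_0.\tag{5}$$
Here $y_0>r\theta$ and $c\in(0,1)$ are fixed. Let $\Lambda$ be the Lipschitz constant of $F$.

Apply Lemma 10 with $f_u(x)=g(u^\top x)$, and average (3) over $\nu$. With $H(x)=\mathbb E_\nu F(u^\top x)$, and using $0\le W\le B$,
$$\alpha+o(1)\ge2\mathbb Eg(G)-2\int WH\ge\mathcal E_+(\theta)-6\eta-2B\,\gamma(H>0).$$
Since $B=o(e^L)$, it remains to prove $\gamma(H>0)=O(e^{-L})$.

*Step 2: the leading directions of $\nu$.* Let $P$ project onto the eigenvectors of $\mathbb E_\nu uu^\top$ with eigenvalue above $L^{-2}$. This matrix has trace one, so $P$ has rank at most $L^2$. Thus $\mathbb E_\lambda\|Pu\|\le L/\sqrt d$. Put
$$\rho=\frac L{\sqrt d}+\sqrt{\frac{2(J+L)}{d-1}}.$$
By (S1) and $d\nu/d\lambda\le e^J$, we have $\nu(\|Pu\|>\rho)\le e^{-L}$. The value of $J$ gives
$$\rho\sqrt{2L}\to r\theta<y_0 .$$
So for large $m$, each $u$ with $\|Pu\|\le\rho$ has $\gamma(|(Pu)^\top x|>y_0)\le2e^{-L}$. By Markov's inequality, all $x$ outside a set of measure $16e^{-L}/c$ satisfy
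$$\nu\big(\|Pu\|\le\rho,\ |(Pu)^\top x|>y_0\big)\le c/8 .$$
For these $x$ and large $m$, (5) gives
$$\bar H(x):=\mathbb E_\nu\mathbb E_G\,F\big((Pu)^\top x+\|u-Pu\|G\big)\le-c+\Lambda\rho+2(c/8+e^{-L})\le-c/2 .$$

*Step 3: the remaining directions.* The function $\bar H$ is the conditional mean of $H$ given $Px$. If $Px=Px'$, then
$$|H(x)-H(x')|\le\Lambda\big(\mathbb E_\nu[u^\top(x-x')]^2\big)^{1/2}\le\Lambda\|x-x'\|/L .$$
Gaussian concentration, conditionally on $Px$, yields
$$\gamma(H-\bar H>c/2)\le e^{-c^2L^2/(8\Lambda^2)}=o(e^{-L}).$$
Together with Step 2, this proves $\gamma(H>0)=O(e^{-L})$. Letting $\eta\to0$ gives $\alpha\ge\mathcal E_+(\theta)$. ∎

## E Proof of Theorem 8

We prove two statements, for fixed $b>0$ and integer $k\ge0$.

**(U)** If $d\to\infty$, $d\le m\epsilon N^b$ and $bk<1$, then $\mathrm{Err}_\pm\le\mathcal E_k$.

**(L)** If $d\ge m\epsilon N^b$ along a subsequence and $b(k+1)>1$, then $\mathrm{Err}_\pm\ge\mathcal E_k$.

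The first claim of the theorem follows by perturbing $b$. Necessity in the second claim follows from (L) and $\mathcal E_k>0$. For sufficiency, use Theorem 6 at those $m$ for which $d\le\sqrt{m\epsilon}$. At the others, use (U) with arbitrarily large $k$.

Let $D_l$ be the dimension of the space of spherical harmonics of degree $l$, and let $D_lP_l(u^\top\xi)$ be its reproducing kernel. The sequence $D_l$ is nondecreasing. Also $D_l\ge\binom dl$, because multilinear monomials are harmonic. Write $\xi=x/\|x\|$ and $V=\sqrt d\,u^\top\xi$.

**Proof of (U).** For $k=0$, use constant weights. Otherwise $b<1$. By Lemma 4(b), we may assume $\hat w=w+\sigma z$, where $\sigma\to0$ and $\sigma^2d=O(N^{2b})$.

Let $q$ attain $\mathcal E_k$, and expand $q(rv)=\sum_{j\le k}c_jh_j(v)$ in orthonormal Hermite polynomials. Define
$$Z_j(y,x)=\sqrt{D_j}\,\|y\|^jP_j\big(y^\top\xi/\|y\|\big),\qquad K=\sum_{j\le k}c_jr^{-j}Z_j(\hat w,x).$$
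As a function of $y$, $Z_j$ is a homogeneous harmonic polynomial. As a function of $x$, it has $L^2$ norm $\|y\|^j$.

By (S2), the $L^p$ norm of $K$ over $(z,x)$ is $O(N^{bk})$ for each fixed $p\ge2$. Take $B=N^{(1+bk)/2}=o(n\epsilon)$. Condition (b) of Lemma 9 follows from $p=2$. Condition (a) follows from the bound $\|K\|_p^p/B^{p-1}$ with $p$ large.

For (c), fix $|F|\le1$ and let $Y(y)=\int Z_j(y,x)F(x)$. On the sphere, $Y$ is $D_j^{-1/2}$ times the degree-$j$ projection of $\mathbb E[F\mid\xi]$. Hence
$$\mathbb EY(z)^2\le\mathbb E\|z\|^{2j}/D_j=O(1).$$
Write $Y(y)=\langle\Gamma,y^{\otimes j}\rangle$ for a symmetric tensor $\Gamma$. As $Y$ is harmonic, $\Gamma$ is traceless, so $\mathbb EY(z)^2=j!\,\|\Gamma\|_{\rm F}^2$. Contractions of $\Gamma$ with $w$ are also traceless. Therefore
$$\mathbb E\big(Y(w+\sigma z)-Y(w)\big)^2=\sum_{l=1}^j\binom jl^2l!\,\sigma^{2l}\,\big\|\Gamma[w^{\otimes(j-l)}]\big\|_{\rm F}^2=O(\sigma^2).$$
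Finally, with $u=w/r$, the function $r^{-j}Z_j(w,x)$ is the $j$th orthonormal polynomial of $V$. Since $V-u^\top x\to0$ in every $L^p$, its coefficients converge to those of $h_j$. It thus differs from $h_j(u^\top x)$ by $o(1)$ in $L^2$. This proves (c). ∎

**Proof of (L).** Suppose accuracy $\alpha$ is attained, and work along the subsequence.

*Step 1: the outcome model.* Take $g_0$ from (4). Polynomials form a vector space, so $F_0(v):=\pi(rv)g_0(v)$ is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree at most $k$.

Fix a small $\eta>0$. Truncate $(1-2\eta)F_0$ to $[-v_0,v_0]$, and restore orthogonality by subtracting a polynomial of degree at most $k$ times $\mathbf 1_{[-1,1]}$. This correction tends to zero uniformly as $v_0\to\infty$. For large $v_0$ we obtain a compactly supported $F$, orthogonal to those polynomials, with
$$|F(v)|\le(1-\eta)\pi(rv),\qquad2\,\mathbb E\frac{F(G)}{\pi(rG)}\ge\mathcal E_k-6\eta .$$

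The density $\phi_d$ of $V$ converges to the normal density $\phi$ uniformly on compact sets. Put $F_d=F\phi/\phi_d$ on the support of $F$, and zero elsewhere. Then $F_d(V)$ is exactly orthogonal to polynomials in $V$ of degree at most $k$. Define
$$f_u(x)=\frac{F_d(V)}{\pi_u(x)}\,\mathbf 1\Big\{\big|\|x\|/\sqrt d-1\big|\le d^{-1/4}\Big\}.$$
On its support, $|V-u^\top x|\le v_0d^{-1/4}$. So $|f_u|\le1$ for large $d$, and $\int f_u\to\mathbb E[F(G)/\pi(rG)]$.

Apply Lemma 10 and average (3) over $\nu$. With $\psi(\xi)=\mathbb E_\nu F_d(\sqrt d\,u^\top\xi)$,
$$\alpha+o(1)\ge\mathcal E_k-6\eta-2\|W\|_2\|\psi\|_2.\tag{6}$$

*Step 2: the size of $W$.* We have $\|W\|_2\le B\le n\epsilon$. Fix any $u\in A$ and split the integral at $u^\top x=-2\sqrt{\log n}$. By (3),
$$\int W^2\le B^2n^{-2}+\frac{o(n)}{\pi(-2r\sqrt{\log n})}\le n^{1+o(1)}.$$
Hence $\|W\|_2\le N^{1+o(1)}$.

*Step 3: the size of $\psi$.* Expand $F_d(\sqrt d\,u^\top\xi)=\sum_{l>k}\zeta_lD_lP_l(u^\top\xi)$, where $\sum_l\zeta_l^2D_l=\mathbb EF_d(V)^2\le1$. Let $\chi_l$ be the degree-$l$ component of $\chi=d\nu/d\lambda$. Then $\psi=\sum_{l>k}\zeta_l\chi_l$, so
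$$\|\psi\|_2^2\le\sup_{l>k}\|\chi_l\|_2^2/D_l .$$
Since $\chi\le e^J$ and $\int\chi\,d\lambda=1$, Hölder's inequality and (S2) give
$$\|\chi_l\|_2^2=\langle\chi,\chi_l\rangle\le e^{J/p}(p-1)^{l/2}\|\chi_l\|_2 .$$
Choose $p=2+J/l$. For $l\le d$ we have $D_l\ge(d/l)^l$, and so
$$\|\chi_l\|_2^2/D_l\le\big(e^2(l+J)/d\big)^l .$$

Here $J=o(d)$. For $k<l\le d/30$ the base is eventually at most $\frac12$, so the right side is at most
$$2^{-(l-k-1)}\big(e^2l(1+J)/d\big)^{k+1}\le C_k\big((1+J)/d\big)^{k+1}.$$
For $l>d/30$, the ratio $\|\chi_l\|_2^2/D_l$ is at most $e^J30^{-\lfloor d/30\rfloor}$, which is smaller still.

As $d\ge m\epsilon N^b\ge N^{1+b}$, we have $(1+J)/d=O(N^{-2b}+N^{-1-b})$. Both $2b(k+1)$ and $(1+b)(k+1)$ exceed $2$. So $\|\psi\|_2=O(N^{-1-c})$ for some $c>0$.

By Steps 2 and 3, the last term of (6) vanishes. Letting $\eta\to0$ gives $\alpha\ge\mathcal E_k$. ∎
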